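\documentclass{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Average values of functionals on the $L^p$ ball, $1<p<\infty$, under arbitrary discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The average value of a functional on the unit ball of $L^p$ is a limit of averages over finite-dimensional sections, and it depends on the sections chosen. For $1<p<\infty$ we describe this dependence for arbitrary sections. After Lewis's change of density, the averages of integral functionals with bounded continuous integrand, and the normalized logarithm of the volume, are approximated by finitely many graph integrals of the reproducing kernel, uniformly over all subspaces of large dimension. For $p\ne2$ and subspaces in Lewis position, one of these integrals, a number $\kappa\in[0,1]$, decides when the classical formulas hold: the values of a random point are asymptotically $p$-Gaussian if and only if $\kappa\to1$, and Gaussian if and only if $\kappa\to0$. The same conditions characterize the sections of asymptotically largest and smallest volume radius. Finally, the averages exist for Fourier series, for algebraic polynomials, and for eigenfunction expansions on every closed manifold. They are governed by a law which depends only on $p$ and on the dimension of the manifold, and which for $p\neq2$ is neither Gaussian nor $p$-Gaussian.

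\section{Introduction}

An integral over a space of functions is usually defined by keeping finitely many degrees of freedom, such as lattice values or Fourier modes, and passing to the limit. G\^{a}teaux and L\'{e}vy [1,2] defined averages over the ball of $L^2$ in this way, and Liu [3] did so for the ball of the $p$-norm. Throughout the paper $1<p<\infty$, functions are real, and $(T,\nu)$ is a probability space.

\textbf{Definition 1}. A \emph{discretization} is a sequence of subspaces $H\subset L^p(\nu)$ whose finite dimensions $n$ tend to infinity. Let $U$ be uniformly distributed in $B_p(H)=\{x\in H:\|x\|_p\le1\}$. The average value and the variance of a functional $Y=f(x)$ are
\begin{equation*}
EY=\lim_{n\to\infty}\E f(U),\qquad DY=\lim_{n\to\infty}\mathrm{Var}f(U),
\end{equation*}
when these limits exist.

For step functions on $n$ equal subintervals of $[0,1]$, the average value of $Y=\int_0^1g(x(t))\dd t$ is the integral of $g$ against the $p$-Gaussian law
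\begin{equation}\label{rho}
\rho_p(\mathrm{d}a)=z_p^{-1}\mathrm{e}^{-|a|^p/p}\dd a,\qquad z_p=2p^{1/p}\Gamma(1+1/p).
\end{equation}
Liu derived this formula and then showed that unequal subintervals give different values [3, Theorems 4 and 7]. This raises three questions. Which properties of a discretization does the average depend on? For which discretizations is (\ref{rho}) the right law? And what happens for the truncation of Fourier series? For $p=2$ the sections are Euclidean balls and everything is Gaussian. For $p\ne2$ a general section has neither rotational symmetry nor a product structure. We answer the three questions in terms of the following objects.

\textbf{Definition 2}. Let $H\subset L^\infty(\nu)$ have the $L^2$-orthonormal basis $e_1,\dots,e_n$. Put
\begin{equation*}
k(s,t)=\frac1n\sum_{i=1}^ne_i(s)e_i(t),\qquad v_p(H)=\frac1n\log\frac{\mathrm{vol}\,B_p(H)}{\mathrm{vol}\,B_2(H)}.
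\end{equation*}
We call $H$ \emph{$A$-regular} if $k(t,t)\le A$, and say that it is in \emph{Lewis position} if $k(t,t)=1$ almost everywhere.

Lewis position can always be arranged. By Lewis's theorem [4,5], for every finite-dimensional $H\subset L^p(\nu)$ there is a probability density $w$, a \emph{Lewis density}, such that $H$ vanishes on $\{w=0\}$ and $w^{-1/p}H\subset L^p(w\nu)$ is in Lewis position. Multiplication by $w^{-1/p}$ is a linear isometry, so it preserves the uniform distribution on the ball.

\textbf{Definition 3}. A \emph{diagram} $K$ is a finite connected multigraph, with loops allowed, in which every degree is even. If its vertices are $0,1,\dots,r$, with root $0$, its \emph{amplitude} is the function
\begin{equation*}
\tau_K(t_0)=n^{r}\int_{T^r}\prod_{\text{edges }ij}k(t_i,t_j)\dd\nu(t_1)\cdots\mathrm{d}\nu(t_r).
\end{equation*}
The mean amplitude of two vertices joined by four edges is
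\begin{equation*}
\kappa(H)=n\iint k(s,t)^4\dd\nu(s)\dd\nu(t).
\end{equation*}

The main results are as follows.

(1) For $A$-regular spaces of large dimension, the law of $U(t)$ (on average over $t$) and the number $v_p(H)$ are determined to any given accuracy by finitely many amplitudes, through formulas that do not depend on $T$, $H$ or $n$ (Theorem 2). Hence, for an arbitrary discretization of $L^p[0,1]$, the averages of integral functionals with bounded continuous integrand exist whenever the joint distribution of $t$, $w(t)$ and the amplitudes converges, and they depend only on its limit (Theorem 3).

(2) In Lewis position and for $p\ne2$, the limit law is $\rho_p$ if and only if $\kappa\to1$, and it is Gaussian if and only if $\kappa\to0$. These are also exactly the cases in which $v_p(H)$ tends to its largest or to its smallest possible limit (Theorem 4).

(3) Trigonometric polynomials, algebraic polynomials and spans of low Laplace eigenfunctions lead to a universal law $\mu_{p,d}$, which for $p\ne2$ is neither of the two (Theorem 5).

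Step functions on any partition have $\kappa=1$ after the change of density, with $w=1/(n\Delta t_i)$ on the $i$th interval. So the dependence found in [3] is the dependence on $w$. For Fourier series $w=1$, as for equal steps, but $\kappa\to2/3$.

We now describe earlier work. For the ball of $\ell_p^n$, the law (\ref{rho}) follows from the representation in [6,7]. There are analogues for Orlicz and Lorentz balls [8,9], which are also invariant under permutations of coordinates. That $DY=0$ for uniformly continuous functionals follows from Gromov and Milman [10], but this does not identify $EY$ or show that it exists. The extreme volumes in Lewis position were found in [12--14]. Stability estimates with constants depending on the dimension are in [15]. Dimension-free estimates for the related Meyer--Pajor inequalities, which gain a bounded factor in volume, are in [16]. Theorem 4 is qualitative and concerns volumes within a factor $\mathrm{e}^{o(n)}$ of the extremes.

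The closest method is that of Montanari and Ren [17]. They combine interpolation, Langevin dynamics and polynomial approximation to express the free energies of Ising models under a spectral condition, and of strongly convex models, through graph sums. Our proof of Theorem 2 has the same outline. Their polynomial approximation requires the interaction matrix to have bounded absolute row sums. The corresponding condition fails for general subspaces, and already for the Dirichlet kernel. Lemma 5 avoids it by using evenness and the Schatten norms of Jacobians. We must also treat the potential $|a|^p$, whose second derivative degenerates, uniformly over all subspaces. Amplitudes are a version of Male's traffic distributions [18], whose relation to polynomial iterations is studied in [19].

The paper is organized as follows. Section 2 approximates a random point of the ball by a bounded number of operations on Gaussian fields. Section 3 deduces the general formula for average values. Section 4 treats the two classical laws and the spectral discretizations. Section 5 is a short conclusion.

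\section{The probability distribution of points in the ball}

Let $H$ be $A$-regular and put $u(t)=n^{-1/2}(e_1(t),\dots,e_n(t))$. We identify $\xi\in\R^n$ with the function $x(t)=\langle\xi,u(t)\rangle$ in $H$. Then
\begin{equation*}
k(s,t)=\langle u(s),u(t)\rangle,\qquad n\int u\otimes u\dd\nu=\mathrm{Id},\qquad\|x\|_2^2=|\xi|^2/n.
\end{equation*}
The orthogonal projection onto $H$ is $Pf(t)=n\int k(s,t)f(s)\dd\nu(s)$, and $Pf$ has coordinates $n\int fu\dd\nu$. Put $M_f=n\int f\,u\otimes u\dd\nu$. This matrix has norm at most $\|f\|_\infty$, and the Jacobian of $x\mapsto P\phi(x)$ is $M_{\phi'(x)}$.

A \emph{standard Gaussian element} $G$ of $H$ is one with independent $N(0,1)$ coordinates. Its covariance is $k$. For a random function $Z$ we write $[Z]_q=(\E\|Z\|_q^q)^{1/q}$. Relative entropy is denoted by $\KL$.

A \emph{potential} is a continuous function $W$ of polynomial growth with $W(a)\ge c|a|-C$ for some $c>0$. Define
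\begin{equation*}
F_W=\frac1n\log\int_{\R^n}\exp\Big(-n\int W(x(t))\dd\nu(t)\Big)\dd\xi,
\end{equation*}
and let $X_W$ have density proportional to the integrand. Jensen's inequality gives
\begin{equation}\label{jensen}
F_{W_1}-F_{W_2}\le\E\int(W_2-W_1)(X_{W_1})\dd\nu.
\end{equation}
If $W$ is convex and $C^1$, integration by parts gives
\begin{equation}\label{virial}
\E\int X_WW'(X_W)\dd\nu=1.
\end{equation}
If $W(a)-\alpha a^2/2$ is even and convex, with $\alpha>0$, the moment inequality of Brascamp and Lieb [20, Theorem 5.1] gives
\begin{equation}\label{moment}
\E|X_W(t)|^q\le(A/\alpha)^{q/2}\,\E|\zeta|^q,\qquad q\ge1,
\end{equation}
where $\zeta$ is a standard normal variable. We reserve the notation
\begin{equation*}
V(a)=|a|^p/p,\qquad X=X_V.
\end{equation*}

\textbf{Lemma 1}. We have $[X]_p=1$, and there is a coupling with $[U-X]_p=o(1)$. Moreover,
\begin{equation}\label{vol}
v_p(H)=F_V+\frac1p-\frac12\log(2\pi\mathrm{e})+o(1).
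\end{equation}
Both error terms depend only on $n$ and $p$.

\textbf{Proof}. By polar coordinates, $\frac np\|X\|_p^p$ has the Gamma law with parameter $n/p$ and is independent of $X/\|X\|_p$. We may take $U=rX/\|X\|_p$, where $r^n$ is uniform on $[0,1]$ and independent of $X$. Then $\|U-X\|_p=|r-\|X\|_p|$, while $\|X\|_p^p$ has mean $1$ and variance $p/n$. Also $\mathrm{e}^{nF_V}=\Gamma(1+n/p)(p/n)^{n/p}\,\mathrm{vol}\,B_p(H)$. Stirling's formula for the exponents $p$ and $2$ gives (\ref{vol}). $\square$

The next lemma is the transport form of [10]. The argument is that of Bobkov and Ledoux [11].

\textbf{Lemma 2}. For every $\eps>0$ there is $\delta=\delta(p,\eps)>0$ such that any random element $X'$ of $H$ with $\KL(X'\|X)\le\delta n$ can be coupled with $X$ so that $[X-X']_p\le\eps$.

\textbf{Proof}. Put $\Delta(a,b)=V(a)+V(b)-2V(\frac{a+b}2)$. Let $f,g$ be bounded and continuous on $H$, with $f(x)+g(y)\le n\int\Delta(x,y)\dd\nu$. The Pr\'{e}kopa--Leindler inequality gives $\E\mathrm{e}^{f(X)}\,\E\mathrm{e}^{g(X)}\le1$. Hence
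\begin{equation*}
\E f(X)+\E g(X')\le\log\E\mathrm{e}^{f(X)}+\log\E\mathrm{e}^{g(X)}+\KL(X'\|X)\le\delta n.
\end{equation*}
By Kantorovich duality, some coupling has $\E\int\Delta(X,X')\dd\nu\le\delta$. The function $\Delta$ is continuous, $p$-homogeneous and positive off the diagonal. By compactness, $|a-b|^p\le\eta|a|^p+C_{p,\eta}\Delta(a,b)$ for each $\eta>0$. Thus $[X-X']_p^p\le\eta+C_{p,\eta}\delta$. $\square$

Call a potential \emph{smooth} if it is even and $C^3$, $W(0)=0$, $W'''$ is bounded, and $\alpha\le W''\le\Lambda$ for some positive constants $\alpha,\Lambda$.

\textbf{Lemma 3}. For every $\delta>0$ there is a smooth potential $W$, depending only on $p,A,\delta$, such that $|F_W-F_V|\le\delta$ and $\KL(X_W\|X)\le\delta n$ for all $A$-regular $H$.

\textbf{Proof}. Let $V_\alpha(a)=V(a)+\alpha a^2/2$. By (\ref{virial}), $[X_{V_\alpha}]_1\le[X_{V_\alpha}]_p\le1$. H\"{o}lder's inequality and (\ref{moment}) give
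\begin{equation*}
-2\frac{\mathrm{d}}{\mathrm{d}\alpha}F_{V_\alpha}=[X_{V_\alpha}]_2^2\le[X_{V_\alpha}]_1^{2/3}[X_{V_\alpha}]_4^{4/3}\le(3A^2)^{1/3}\alpha^{-2/3}.
\end{equation*}
The right side is integrable at zero. So we can fix $\alpha=\alpha(A,\delta)>0$ with $0\le F_V-F_{V_\alpha}\le\delta/2$.

The function $V''(a)(1+|a|)^{-p}$ is integrable on $\R$. Choose an even nonnegative $\psi\in C_c^\infty$ with $\int|\psi-V''|(1+|a|)^{-p}\dd a\le\eta$, and define $W$ by $W''=\alpha+\psi$ and $W(0)=W'(0)=0$. Then $|W-V_\alpha|\le\eta(1+|a|)^{p+1}$. By (\ref{moment}), if $\eta$ is small, the mean of $\int|W-V_\alpha|(x)\dd\nu$ is at most $\delta/4$ for both $x=X_W$ and $x=X_{V_\alpha}$. Now (\ref{jensen}) gives $|F_W-F_{V_\alpha}|\le\delta/4$, so $|F_W-F_V|\le3\delta/4$. Since $V\le V_\alpha$,
\begin{equation*}
\frac1n\KL(X_W\|X)=\E\int(V-W)(X_W)\dd\nu+F_V-F_W\le\delta.\qquad\square
\end{equation*}

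\textbf{Definition 4}. A \emph{scheme} consists of an integer $m\geq1$, a number $\sigma>0$, and an odd $C^2$ function $\phi$ with $|\phi'|\le1$ and $\phi''$ bounded. Its \emph{output} on $H$ is $Z_m$, where
\begin{equation}\label{scheme}
Z_0=0,\qquad Z_j=P\phi(Z_{j-1})+\sigma G_j,
\end{equation}
and $G_1,\dots,G_m$ are independent standard Gaussian elements.

Let $\gamma\in\R^{nm}$ be the vector of all the Gaussian coordinates. The coordinate vector of $Z_j$ is an odd $C^1$ function of $\gamma$. Its Jacobian satisfies $\|\nabla Z_j\|\le L$, where $L^2=\sigma^2\sum_{i=0}^{m-1}\|\phi'\|_\infty^{2i}$. So $Z_j(t)$ has mean zero, and Gaussian concentration gives
\begin{equation}\label{tail}
\mathbb{P}(|Z_j(t)|>a)\le2\mathrm{e}^{-a^2/(2AL^2)}.
\end{equation}

\textbf{Lemma 4}. Given a smooth potential $W$ and $A$, $1\le q<\infty$, $\eps>0$, there is a scheme whose output on each $A$-regular $H$ can be coupled with $X_W$ so that $[X_W-Z_m]_q\le\eps$.

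\textbf{Proof}. For $q=2$ this is the usual estimate for the Langevin algorithm [21]. Take $0<h\le\min(1,1/\Lambda)$, $\phi(a)=a-hW'(a)$ and $\sigma=\sqrt{2h}$, so that $0\le\phi'\le1-h\alpha$. Let $\Xi_r$ be the stationary solution in $\R^n$ of
\begin{equation*}
\mathrm{d}\Xi_r=-PW'(\Xi_r)\dd r+\sqrt2\dd B_r.
\end{equation*}
It has the law of $X_W$ at each time. Put $G_j=h^{-1/2}(B_{jh}-B_{(j-1)h})$. By (\ref{virial}), $[\Xi_r]_2\le\alpha^{-1/2}$, so $[\Xi_r-\Xi_0]_2\le C\sqrt h$ for $r\le h$, where $C=C(W)$. Thus $\Xi_{jh}$ satisfies the recursion in (\ref{scheme}) with an error of norm at most $C\Lambda h^{3/2}$. It follows that
\begin{equation*}
[\Xi_{mh}-Z_m]_2\le(1-h\alpha)^m\alpha^{-1/2}+C\Lambda\alpha^{-1}\sqrt h.
\end{equation*}
This is small if we first choose $h$ small and then $m$ large. Since $L^2\le2/\alpha$, (\ref{moment}) and (\ref{tail}) bound $[\Xi_{mh}-Z_m]_{2q}$ independently of $h,m,H$. H\"{o}lder's inequality finishes the proof. $\square$

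\textbf{Theorem 1}. Fix $1<p<\infty$, $A\ge1$ and $\eps>0$. The following objects can be chosen to work for all $A$-regular spaces, of all dimensions, at once.

(i) A scheme whose output can be coupled with $X$ so that $[X-Z_m]_p\le\eps$. Consequently $[U-Z_m]_p\le2\eps$ in some coupling when $n\ge n_0(p,\eps)$.

(ii) Finitely many schemes, with outputs $Z^{(1)},\dots,Z^{(r)}$, and a function $g$ with $|g'(a)|\le C|a|$, such that
\begin{equation*}
\Big|F_V-\frac1r\sum_{i=1}^r\E\int g(Z^{(i)})\dd\nu\Big|\le\eps.
\end{equation*}

\textbf{Proof}. For (i), glue the couplings given by Lemmas 1--4.

For (ii), take $W$ from Lemma 3 with $\delta=\eps/3$. Put $W_\theta=(1-\theta)a^2/2+\theta W$ and $g=\frac12\log(2\pi)+a^2/2-W$. Since $F_{W_0}=\frac12\log(2\pi)$, differentiation in $\theta$ gives
\begin{equation*}
F_W=\int_0^1\Big(\E\int g(X_{W_\theta})\dd\nu\Big)\dd\theta.
\end{equation*}
The integrand is monotone, because $F_{W_\theta}$ is convex in $\theta$. By (\ref{moment}) it is bounded independently of $H$. Hence its Riemann sum at the points $i/r$ has error at most $\eps/3$, for some $r$ independent of $H$. Now apply Lemma 4 with $q=2$ to each $W_{i/r}$. $\square$

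By (i) and (\ref{tail}), the variables $|X(t)|^p$ are \emph{uniformly integrable} for $\mathbb{P}\otimes\nu$ as $H$ ranges over all $A$-regular spaces. So, for continuous $g$ with $|g(a)|\le C(1+|a|^p)$,
\begin{equation}\label{ui}
\E\int|g(X)-g(X')|\dd\nu\to0\quad\text{as }[X-X']_p\to0,\text{ uniformly in }H\text{ and }X'.
\end{equation}

\textbf{Remark 1}. Let $f$ be uniformly continuous on the unit ball of $L^p$, and extend it to $L^p$ by the radial retraction. For every subspace of large dimension, Theorem 1 with $A=1$ computes $\E f(U)$ to a prescribed accuracy as the Gaussian integral $\E f(w^{1/p}Z_m)$. The known fact that $DY=0$ also follows. Indeed, conditioning $X$ on either side of a median of $f$ costs relative entropy at most $\log2$. By Lemma 2 it moves $X$ by $o(1)$, so $f$ concentrates at its median.

\section{The average values of functionals for an arbitrary discretization}

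We want to replace $\phi$ in (\ref{scheme}) by polynomials. This needs error estimates in $L^q$ for large $q$, where the projections $P$ are not uniformly bounded. We therefore estimate the Jacobians instead of the functions.

\textbf{Lemma 5}. Given a scheme and $A$, $q\ge2$, $\eta>0$, there are odd polynomials $Q_1,\dots,Q_m$ such that, on every $A$-regular $H$, the sequence
\begin{equation*}
Z'_0=0,\qquad Z'_j=PQ_j(Z'_{j-1})+\sigma G_j
\end{equation*}
satisfies $[Z_m-Z'_m]_q\le\eta$.

\textbf{Proof}. For a random matrix $N$ with $n$ rows put $\|N\|_{(q)}=(\E\frac1n\mathrm{tr}(NN^*)^{q/2})^{1/q}$. These norms increase with $q$ and satisfy H\"{o}lder's inequality. We need two estimates.

First, if $Z$ is an odd $C^1$ function of $\gamma$ with values in $H$, whose Jacobian has polynomial growth, then
\begin{equation}\label{sob}
[Z]_q\le C_q\sqrt A\,\|\nabla Z\|_{(q)}.
\end{equation}
Indeed, $Z(t)$ has mean zero, and its gradient has squared length $\langle Su(t),u(t)\rangle$, where $S=\nabla Z(\nabla Z)^*$. The Gaussian inequality $\E|f-\E f|^q\le C_q^q\,\E|\nabla f|^q$ (see [22]) and Jensen's inequality give
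\begin{equation*}
\E|Z(t)|^q\le C_q^q\,\E\langle Su(t),u(t)\rangle^{q/2}\le C_q^qA^{q/2-1}\,\E\langle S^{q/2}u(t),u(t)\rangle.
\end{equation*}
The integral of $\langle S^{q/2}u,u\rangle$ over $T$ is $\frac1n\mathrm{tr}\,S^{q/2}$, which proves (\ref{sob}).

Second, for a random function $f$,
\begin{equation}\label{toep}
\|M_f\|_{(q)}\le A[f]_q.
\end{equation}
Indeed, the eigenvalue of $M_f$ at a unit eigenvector $v$ is the mean of $f$ for the probability density $n\langle v,u\rangle^2$. Applying Jensen's inequality and summing over an eigenbasis gives $\frac1n\mathrm{tr}|M_f|^q\le\int|f|^q|u|^2\dd\nu$.

By (\ref{sob}), it suffices to prove the following by induction on $j$: for all $q\ge2$ and $\eta>0$ there are $Q_1,\dots,Q_j$, independent of $H$, with $\|\nabla Z_j-\nabla Z'_j\|_{(q)}\le\eta$. The case $j=0$ is trivial. Write $R$ for the derivative of $Q_{j+1}$. Then
\begin{align*}
\nabla Z_{j+1}-\nabla Z'_{j+1}={}&M_{\phi'(Z_j)-R(Z_j)}\nabla Z_j+M_{R(Z_j)-R(Z_j')}\nabla Z_j\\
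&+M_{R(Z'_j)}(\nabla Z_j-\nabla Z'_j).
\end{align*}
By (\ref{toep}), the norm $\|\cdot\|_{(q)}$ of this matrix is at most
\begin{equation}\label{three}
AL[\phi'(Z_j)-R(Z_j)]_q+AL[R(Z_j)-R(Z'_j)]_q+A[R(Z'_j)]_{2q}\|\nabla Z_j-\nabla Z'_j\|_{(2q)}.
\end{equation}

We choose $R$ first. Let $\beta=1/(4qAL^2)$. Polynomials multiplied by $\mathrm{e}^{-\beta a^2}$ are dense in $C_0(\R)$. So for any $\eta'>0$ there is an even polynomial $R$ with $|\phi'-R|\le\eta'\mathrm{e}^{\beta a^2}$. By (\ref{tail}), the first term of (\ref{three}) is at most $3AL\eta'$. Take $\eta'=\eta/(6AL)$, and let $Q_{j+1}$ be the odd primitive of $R$.

For some integer $r\geq1$ we have $|R(a)-R(b)|\le C|a-b|(1+|a|+|a-b|)^r$. By H\"{o}lder's inequality, (\ref{tail}) and (\ref{sob}), the other two terms of (\ref{three}) tend to zero with $\|\nabla Z_j-\nabla Z_j'\|_{(2qr)}$, uniformly in $H$. The induction hypothesis with exponent $2qr$ now gives $Q_1,\dots,Q_j$ for which their sum is at most $\eta/2$. $\square$

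\textbf{Theorem 2}. Let $1<p<\infty$, $A\ge1$, $\eps>0$, and let $g$ be continuous with $|g(a)|\le C(1+|a|^p)$. There are an integer $n_0$, a finite set of diagrams $K$ and numbers $b_K,c_K$, depending only on $p,A,\eps,g$, such that
\begin{equation*}
\int\Big|\E g(U(t))-\sum_Kb_K\tau_K(t)\Big|\dd\nu(t)\le\eps,\qquad\Big|v_p(H)-\sum_Kc_K\int\tau_K\dd\nu\Big|\le\eps
\end{equation*}
for every probability space and every $A$-regular subspace $H$ of dimension $n\ge n_0$.

\textbf{Proof}. By Theorem 1, (\ref{vol}) and (\ref{ui}), it suffices to approximate $\E g(Z_m(t))$ in $L^1(\nu)$, for a fixed scheme and a continuous $g$ of polynomial growth. By (\ref{tail}) and the weighted approximation just used, we may replace $g$ by a polynomial. By Lemma 5, we may then replace $Z_m$ by $Z'_m$. These replacements are uniform in $H$. Odd moments of $Z'_m(t)$ vanish. So it remains to show that each even moment is a linear combination of amplitudes, with coefficients independent of $H$.

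Expand $Z'_m(t)^{2r}$ using the recursion. Each term is an integral indexed by a tree with root $t$. Each use of $P$ adds a vertex, a factor $n$, and an edge $k$ joining the vertex to its parent. Each Gaussian factor is recorded as a half-edge at the vertex where it is evaluated. Counting half-edges, the root has degree $2r$. Every other vertex has even degree, because the $Q_j$ are odd.

Now $\E G_i(s)G_j(t)=\delta_{ij}k(s,t)$. By Wick's formula, the expectation of a term is a sum over the pairings of half-edges with equal indices, and each pair becomes an edge $k$. The resulting graph is connected, has even degrees, and carries one factor $n$ for each vertex other than the root. Its contribution is therefore an amplitude. $\square$

To pass to limits we need the amplitudes to be bounded. The following argument adapts that of Mingo and Speicher [23].

\textbf{Lemma 6}. In Lewis position, $|\tau_K|\le1$ almost everywhere for every diagram $K$.

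\textbf{Proof}. Loops contribute the factor $1$ and may be deleted. Since all degrees are even, $K$ has no bridge. So each block is $2$-connected or consists of at least two parallel edges. It suffices to prove the bound for one rooted block, with a weight $|f_i(t_i)|\le1$ at each vertex other than the root. We can then integrate out the blocks, starting with those farthest from the root, and each leaves a weight of this kind.

Split the root into a first vertex and a last vertex. The remaining vertices can be ordered so that each has $a\ge1$ edges to earlier vertices and $b\ge1$ edges to later ones. To see this, take an open ear decomposition starting from a cycle through the root. Order the cycle from the first vertex to the last. Then insert the inner vertices of each ear in order, just after its earlier end, counting an end at the root as the first vertex.

To a vertex with weight $f$ attach the operator
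\begin{equation*}
n\int f\,u^{\otimes b}(u^{\otimes a})^*\dd\nu:\ (\R^n)^{\otimes a}\to(\R^n)^{\otimes b}.
\end{equation*}
A tensor $z\in(\R^n)^{\otimes a}$ is a linear map from $\R^n$ to $(\R^n)^{\otimes(a-1)}$. Since $|u|=1$, we have $n\int\langle z,u^{\otimes a}\rangle^2\dd\nu\le n\int|zu|^2\dd\nu=|z|^2$. By the Cauchy--Schwarz inequality, the operator has norm at most $1$. Tensor each operator with the identity on the edges that pass over its vertex, and multiply them in order. The amplitude at $t$ is a matrix coefficient of this product between two tensor powers of the unit vector $u(t)$. $\square$

\textbf{Definition 5}. Let $H\subset L^p[0,1]$ be any finite-dimensional subspace, with a Lewis density $w$. Let $\tau_K$ be the amplitudes of $w^{-1/p}H\subset L^p(w\dd t)$, set equal to $0$ on $\{w=0\}$. The \emph{profile} of $H$ is the law of $(t,w(t),(\tau_K(t))_K)$ under Lebesgue measure.

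Profiles are probability measures on the compact metrizable space $[0,1]\times[0,\infty]\times\prod_K[-1,1]$. So every discretization has a subsequence whose profiles converge weakly.

\textbf{Theorem 3}. Let $1<p<\infty$, and take any discretization of $L^p[0,1]$ whose profiles converge weakly. For every bounded continuous $g$ on $([0,1]\times\R)^r$, the functional
\begin{equation*}
Y=\int_0^1\cdots\int_0^1g(t_1,x(t_1),\dots,t_r,x(t_r))\dd t_1\cdots\mathrm{d}t_r
\end{equation*}
has an average value, and $DY=0$. The value $EY$ depends only on $p$, $g$ and the limit profile.

\textbf{Proof}. By Chebyshev's inequality, $Y$ is uniformly continuous on the ball. So $DY=0$ by Remark 1. By the Stone--Weierstrass theorem, $g$ is within $\eps\prod_i(1+|a_i|^p)$ of a finite sum of products of bounded continuous functions of $(t_i,a_i)$. Since the variances vanish, it suffices to treat $r=1$. We may also assume that $g(t,0)=0$.

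Write $U=w^{1/p}\widetilde U$. Let $\chi:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[\eta,1/\eta]$, and supported in $[\eta/2,2/\eta]$. We first insert the factor $\chi(w(t))$ into the integrand. The set $\{w>1/\eta\}$ has length at most $\eta$. The set $\{w<\eta\}$ has measure at most $\eta$ for $w\dd t$. So by uniform integrability and Lemma 1,
\begin{equation*}
\E\int_{w<\eta}|U|^p\dd t=\E\int_{w<\eta}|\widetilde U|^pw\dd t
\end{equation*}
is small when $\eta$ is small and $n$ is large, uniformly in $H$. Also $|g(t,a)|\le\eps+C_\eps|a|^p$. Hence, for a suitable $\eta$ and large $n$, the insertion changes the mean of $Y$ by at most $2\eps$.

What remains is the mean of $\int\widetilde g(t,w,\widetilde U)\,w\dd t$, where $\widetilde g(t,y,a)=\chi(y)y^{-1}g(t,y^{1/p}a)$. A partition of unity in $(t,y)$ gives a finite sum with
\begin{equation*}
\Big|\widetilde g(t,y,a)-\sum_i\beta_i(t,y)g_i(a)\Big|\le\eps(1+|a|^p),
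\end{equation*}
where $\beta_i$ and $g_i$ are bounded and continuous and $\beta_i=0$ for $y\ge2/\eta$. Apply Theorem 2 with $A=1$ to each $g_i$, with a sufficiently small error. For all $H$ of large dimension, the mean of $Y$ is then within $5\eps$ of
\begin{equation*}
\int_0^1w(t)\sum_i\beta_i(t,w(t))\sum_Kb_{i,K}\tau_K(t)\dd t.
\end{equation*}
This is the integral against the profile of a continuous function which depends only on $p,g,\eps$. Since $\eps$ is arbitrary, the theorem follows. $\square$

\section{Further results and discussion}

\subsection{When the two classical laws hold}

In this subsection $H$ is in Lewis position, and $(T,\nu)$ may vary with $n$. The measure
\begin{equation*}
\mathrm{d}\Pi=nk(s,t)^2\dd\nu(s)\dd\nu(t)
\end{equation*}
is a symmetric probability measure with marginals $\nu$, and $\kappa=\int k^2\dd\Pi\in[0,1]$. Equal step functions have $\kappa=1$. Linear functions on the sphere $S^{n-1}$ have $\kappa=3/(n+2)$. Put
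\begin{equation*}
s_p=(\E|\zeta|^p)^{-1/p},\qquad v_-=\log s_p,\qquad v_+=\log z_p+\frac1p-\frac12\log(2\pi\mathrm{e}).
\end{equation*}
The geometric Brascamp--Lieb inequality, in the continuous form of [13], states that in Lewis position
\begin{equation}\label{BL}
F_W\le\log\int_\R\mathrm{e}^{-W(a)}\dd a
\end{equation}
for every potential $W$. A direct computation and (\ref{vol}) give
\begin{equation}\label{gauss}
0\le\frac1n\KL(s_pG\|X)=F_V+\frac1p-\frac12\log(2\pi\mathrm{e}s_p^2)=v_p(H)-v_-+o(1).
\end{equation}
Thus all limit points of $v_p(H)$ lie in $[v_-,v_+]$, as is known from [12--14].

\textbf{Theorem 4}. Let $1<p<\infty$ and $p\ne2$. Take a discretization in Lewis position, and let $\mu_n$ be the law of $U(t)$ under $\mathbb{P}\otimes\nu$. With laws converging weakly, we have:

(i) the conditions $\kappa\to1$, $v_p(H)\to v_+$ and $\mu_n\to\rho_p$ are equivalent;

(ii) the conditions $\kappa\to0$, $v_p(H)\to v_-$ and $\mu_n\to N(0,s_p^2)$ are equivalent, and no other Gaussian law can be the limit of $\mu_n$.

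\textbf{Proof}. By Lemma 1 we may replace $U$ by $X$ in the definition of $\mu_n$. By uniform integrability, every limit point of $\mu_n$ is an even law with $p$th absolute moment $1$. This proves the last assertion. We prove (i) in Steps 1--3 and (ii) in Steps 4--6.

\textbf{Step 1}. Suppose that $\kappa\to1$. Fix a scheme and put $f=\phi'(Z_j)$. The $L^2(\nu)$-valued function $(1-P)\phi(Z_j)$ of $\gamma$ is odd. So the Gaussian Poincar\'{e} inequality gives
\begin{equation*}
[(1-P)\phi(Z_j)]_2^2\le\frac{L^2}n\,\E\sum_i\|(1-P)(fe_i)\|_2^2=\frac{L^2}2\,\E\int(f(s)-f(t))^2\dd\Pi.
\end{equation*}
Choose $\epsilon=\pm1$ with $\epsilon k(s,t)=|k(s,t)|$. Since $\phi'$ is even, $|f(s)-f(t)|\le\|\phi''\|_\infty|Z_j(s)-\epsilon Z_j(t)|$. By the Poincar\'{e} inequality again,
\begin{equation*}
\E(Z_j(s)-\epsilon Z_j(t))^2\le L^2|u(s)-\epsilon u(t)|^2\le2L^2(1-k(s,t)^2).
\end{equation*}
Therefore $[(1-P)\phi(Z_j)]_2^2\le L^4\|\phi''\|_\infty^2(1-\kappa)\to0$.

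It follows by induction that $[Z_m-Z'_m]_2\to0$, where $Z'_0=0$ and $Z'_j=\phi(Z'_{j-1})+\sigma G_j$. For each $t$, the variable $Z'_m(t)$ has the law of the output on the one-dimensional space of constants. On that space $F_V=\log z_p$. Theorem 1(ii), applied to $H$ and to the constants, gives $F_V\to\log z_p$. By (\ref{vol}), $v_p(H)\to v_+$.

\textbf{Step 2}. Suppose that $v_p(H)\to v_+$. For bounded continuous $g$ and real $\theta$, (\ref{jensen}) and (\ref{BL}) give
\begin{equation*}
\theta\int g\dd\mu_n\le F_{V-\theta g}-F_V\le\log\int\mathrm{e}^{\theta g}\dd\rho_p+o(1).
\end{equation*}
Let $n\to\infty$, divide by $\theta$, and let $\theta\to0$ from each side. We obtain $\mu_n\to\rho_p$.

\textbf{Step 3}. Suppose that $\mu_n\to\rho_p$. Then $\int g\dd\mu_n\to\int g\dd\rho_p$ for every continuous $g$ with $g(a)=o(|a|^p)$ at infinity. Let $\partial_t$ denote differentiation in $\xi$ in the direction $u(t)$, so that $\partial_tx(s)=k(s,t)$. Put $S=PV'(X)$. For a $C^1$ function $f$ on $H$ whose gradient has polynomial growth, integration by parts gives
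\begin{equation}\label{ibp}
\E\,\partial_tf(X)=\E\big(f(X)S(t)\big).
\end{equation}
Taking $f(x)=\psi(x(t))$, we get $\E\int\psi(X)S\dd\nu=\int\psi'\dd\mu_n$.

Let $I=\int(V')^2\dd\rho_p=\int V''\dd\rho_p<\infty$. If $p>2$, the choice $\psi=V'$ gives $[S]_2^2=\int V''\dd\mu_n\to I$. If $p<2$, then $[S]_2^2\le\int(V')^2\dd\mu_n\to I$.

Put $\psi_j(a)=\int_0^a\min(V'',j)$. This function is $C^1$, $|\psi_j|\le|V'|$, and $\psi_j^2=o(|a|^p)$ in both cases. Let $R=(1-P)\psi_j(X)$. Since $S\in H$,
\begin{equation*}
[R]_2^2\le[\psi_j(X)-S]_2^2=\int(\psi_j^2-2\psi_j')\dd\mu_n+[S]_2^2.
\end{equation*}
Hence $\limsup_n[R]_2\le\delta_j$, where $\delta_j^2=2I-2\int\psi'_j\dd\rho_p\to0$ as $j\to\infty$.

Next let $\chi(a)=\mathrm{e}^{-a^2}$. We have
\begin{equation*}
\partial_tR(t)=\psi_j'(X(t))-n\int k(s,t)^2\psi_j'(X(s))\dd\nu(s).
\end{equation*}
Apply (\ref{ibp}) to $\chi(X(t))R(t)$, integrate in $t$ and use the symmetry of $\Pi$. This gives
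\begin{multline*}
\frac12\E\int\big(\chi(X(s))-\chi(X(t))\big)\big(\psi_j'(X(s))-\psi_j'(X(t))\big)\dd\Pi\\
=\E\int R\,\big(\chi(X)S-\chi'(X)\big)\dd\nu.
\end{multline*}
Both $\chi$ and $\psi'_j$ are monotone functions of $|a|$, so the integrand on the left has constant sign. The laws of $(X(s),X(t),k(s,t))$ under $\mathbb{P}\otimes\Pi$ are tight. Let $\omega$ be any limit point, with coordinates $(a,b,c)$. Then
\begin{equation*}
\int|\chi(a)-\chi(b)|\,|\psi_j'(a)-\psi_j'(b)|\dd\omega\le2(\sqrt I+1)\delta_j.
\end{equation*}
Under $\omega$, both $a$ and $b$ have law $\rho_p$, so they are almost surely nonzero. As $p\ne2$, $V''$ is strictly monotone in $|a|$. Letting $j\to\infty$, Fatou's lemma shows that $|a|=|b|$ almost surely.

Finally, for $\epsilon=\pm1$ and $\eta>0$, apply (\ref{ibp}) to $\eta\arctan((X(t)-\epsilon X(s))/\eta)$ and integrate against $\Pi$. In the limit,
\begin{equation*}
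\int\frac{1-\epsilon c}{1+(b-\epsilon a)^2/\eta^2}\dd\omega\le\frac\pi2\,\eta\sqrt I.
\end{equation*}
Letting $\eta\to0$ shows that $c=\epsilon$ almost surely on $\{b=\epsilon a\}$. So $\int c^2\dd\omega=1$ for every limit point $\omega$, and $\kappa\to1$.

\textbf{Step 4}. Let $f,\psi$ be odd and square integrable for $N(0,1)$, with coefficients $\hat f_i,\hat\psi_i$ in the orthonormal Hermite basis. Mehler's formula gives
\begin{equation}\label{mehler}
\E\int f(G)\,P\psi(G)\dd\nu=\sum_{i\text{ odd}}\hat f_i\hat\psi_i\int k^{i-1}\dd\Pi.
\end{equation}
In particular $[Pf(G)-\hat f_1G]_2^2\le\kappa\,\E f(\zeta)^2$.

Suppose that $\kappa\to0$, and fix a scheme. A linear combination of $G_1,\dots,G_j$ is a multiple $bG$ of a standard Gaussian element. Use the last inequality with $f(a)=\phi(ba)$. By induction, $Z_j$ differs by $o(1)$ in $[\,\cdot\,]_2$ from such a combination, with coefficients independent of $n$. By Theorem 1(i), every limit point of $\mu_n$ is a weak limit of centered Gaussian laws. So it is Gaussian, and $\mu_n\to N(0,s_p^2)$.

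\textbf{Step 5}. Suppose that $\mu_n\to N(0,s_p^2)$. Take $W(a)=\min(a^2,N|a|)/(2s_p^2)$. By (\ref{jensen}) and (\ref{BL}),
\begin{equation*}
F_V+\frac1p\le\log\int\mathrm{e}^{-W}\dd a+\int W\dd\mu_n.
\end{equation*}
As $n\to\infty$ and then $N\to\infty$, the right side tends to $\frac12\log(2\pi\mathrm{e}s_p^2)$. By (\ref{gauss}), $v_p(H)\to v_-$.

\textbf{Step 6}. Suppose that $v_p(H)\to v_-$. Let $\psi\in C_c^\infty$ be odd, let $|\theta|\le1$ satisfy $|\theta|\,\|\psi'\|_\infty\le1/2$, and put
\begin{equation*}
X'=s_p\big(G+\theta P\psi(G)\big).
\end{equation*}
The map $x\mapsto x+\theta P\psi(x)$ is a diffeomorphism of $H$. So the entropy of $X'$ minus that of $s_pG$ equals
\begin{equation*}
\E\log\det(\mathrm{Id}+\theta M_{\psi'(G)})\ge n\big(\theta\,\E\psi'(\zeta)-\theta^2\|\psi'\|_\infty^2\big).
\end{equation*}
Here $\E\psi'(\zeta)=\E\int G\,P\psi(G)\dd\nu$. The variable $P\psi(G)(t)$ is an odd function of the Gaussian coordinates with Lipschitz constant at most $\|\psi'\|_\infty$, so its moments are bounded independently of $H$. Taylor's formula for $V$ and (\ref{gauss}) now give
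\begin{equation*}
0\le\frac1n\KL(X'\|X)\le o(1)+\theta\,\E\int f(G)\,P\psi(G)\dd\nu+C_{p,\psi}|\theta|^{\min(p,2)},
\end{equation*}
where $f(a)=s_pV'(s_pa)-a$. Let $n\to\infty$, and then let $\theta\to0$ from each side. We find that $\E\int f(G)P\psi(G)\dd\nu\to0$.

This expression is continuous in $\psi\in L^2(N(0,1))$, uniformly in $H$. So it also tends to zero for $\psi=(a^3-3a)/\sqrt6$. By (\ref{mehler}), $\hat f_3\kappa\to0$. But
\begin{equation*}
\sqrt6\,\hat f_3=s_p^p\big(\E|\zeta|^{p+2}-3\E|\zeta|^p\big)=p-2\ne0.
\end{equation*}
Hence $\kappa\to0$. $\square$

\subsection{The average values for Fourier series, polynomials and eigenfunctions}

Let $T$ be a closed Riemannian manifold of dimension $d$, or a bounded open interval with $d=1$, and let $\nu$ be its normalized volume. Let $B^d$ be the Euclidean unit ball, and put
\begin{equation*}
c_d=\frac{|B^d|}{(2\pi)^d},\qquad J(a)=\frac1{|B^d|}\int_{B^d}\mathrm{e}^{\mathrm{i}\langle a,y\rangle}\dd y.
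\end{equation*}
By Plancherel's theorem, $c_d\int J^2=1$. Define $\lambda$ by $n=c_d\lambda^d\,\mathrm{vol}(T)$. We say that a discretization by continuous functions is of \emph{Fourier type} if its spaces are $A$-regular for a fixed $A$ and, for every $t\in T$,
\begin{equation}\label{local}
k\big(\exp_t(a/\lambda),\exp_t(b/\lambda)\big)\to J(a-b)
\end{equation}
locally uniformly in $a,b\in\R^d$.

\textbf{Lemma 7}. Fix $d$, a scheme, and a continuous $g$ of polynomial growth. There is a number $\ell$ such that $\int|\E g(Z_m(t))-\ell|\dd\nu(t)\to0$ for every discretization of Fourier type in dimension $d$.

\textbf{Proof}. By (\ref{tail}) we may assume that $g$ is bounded and $1$-Lipschitz. Let $P_R$ be the operator with kernel $nk(s,t)\mathbf{1}\{\mathrm{dist}(s,t)\le R/\lambda\}$. In the coordinates of (\ref{local}), the measure $n\nu$ tends to $c_d\dd a$. By Schur's test, $\|P_R\|\le C_R$ for large $n$, with $C_R$ depending only on $R,A,d$. Since $n\iint k^2=1$, Fatou's lemma gives
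\begin{equation}\label{hs}
\limsup_{n\to\infty}\frac1n\|P-P_R\|_{\mathrm{HS}}^2\le1-c_d\int_{|a|\le R}J^2\dd a=:\delta_R^2,
\end{equation}
and $\delta_R\to0$ as $R\to\infty$.

For $f\in L^2(\nu)$, the variable $\int f\phi(Z_j)\dd\nu$ is an odd function of $\gamma$ with Lipschitz constant at most $L\|f\|_2/\sqrt n$. So its second moment is at most $L^2\|f\|_2^2/n$. Applying this to the rows of the kernel of $P-P_R$ gives $\limsup_n[(P-P_R)\phi(Z_j)]_2\le L\delta_R$. Define $Z'_0=0$ and $Z'_j=P_{R_j}\phi(Z'_{j-1})+\sigma G_j$. Then
\begin{equation*}
[Z_j-Z'_j]_2\le L\delta_{R_j}+C_{R_j}[Z_{j-1}-Z'_{j-1}]_2+o(1).
\end{equation*}
Given $\eta>0$, choose $R_m,R_{m-1},\dots,R_1$, in this order, so that $\limsup_n[Z_m-Z'_m]_2\le\eta$.

Fix $t$, and let $R=\sum_jR_j$. The value $Z'_m(t)$ is unchanged if all fields and operators are restricted to the ball of radius $R/\lambda$ about $t$. Rescale this ball to $\{|a|\le R\}$, and work in its $L^2$ space for Lebesgue measure plus a unit mass at $0$. The rescaled kernels of $P_{R_j}$ with respect to Lebesgue measure are bounded, and converge almost everywhere to $c_dJ(a-b)\mathbf{1}\{|a-b|\le R_j\}$. So the operators converge in norm.

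The covariance kernels of the rescaled $G_j$ converge uniformly. Hence their covariance operators converge in norm and their traces converge. This implies convergence in trace norm, and so the independent Gaussian fields converge in law. The value $Z'_m(t)$ is a jointly continuous function of the fields and the operators. Therefore $\E g(Z'_m(t))$ tends to a number $\ell_\eta$ which depends only on $d$, $g$, the scheme and the radii.

By dominated convergence, $\limsup_n\int|\E g(Z_m)-\ell_\eta|\dd\nu\le\eta$. So $\ell_\eta$ has a limit $\ell$ as $\eta\to0$. Any two discretizations of Fourier type have a common $A$, and hence common radii. They therefore have the same $\ell$. $\square$

\textbf{Theorem 5}. For $1<p<\infty$ and $d\ge1$ there are an even probability measure $\mu_{p,d}$ on $\R$, with $p$th absolute moment $1$, and a number $v_{p,d}$ with the following properties. Here $Y=\int g(t,x(t))\dd\nu(t)$ with $g$ bounded and continuous.

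(i) Let $T$ be any closed Riemannian manifold of dimension $d$, and let $H$ be spanned by the Laplace eigenfunctions with eigenvalue at most $\Lambda^2$, where $\Lambda\to\infty$. Then
\begin{equation*}
EY=\int_T\int_\R g(t,a)\,\mu_{p,d}(\mathrm{d}a)\dd\nu(t),\qquad v_p(H)\to v_{p,d}.
\end{equation*}
On the circle, this is the discretization by trigonometric polynomials.

(ii) Let $H\subset L^p[0,1]$ consist of the algebraic polynomials of degree less than $n$. Then
\begin{equation*}
EY=\int_0^1\int_\R g\Big(t,\big(\pi\sqrt{t(1-t)}\big)^{-1/p}a\Big)\,\mu_{p,1}(\mathrm{d}a)\dd t.
\end{equation*}

(iii) If $p\ne2$, then $\mu_{p,d}$ is neither Gaussian nor equal to $\rho_p$, and $v_-<v_{p,d}<v_+$.

\textbf{Proof}. Consider any discretization of Fourier type. By Lemma 7, Theorem 1(i) and (\ref{ui}), for each bounded continuous $g_0$ on $\R$ the function $\E g_0(U(t))$ converges in $L^1(\nu)$ to a constant depending only on $p,d,g_0$. By tightness, this constant is $\int g_0\dd\mu_{p,d}$ for an even probability measure $\mu_{p,d}$. Its $p$th moment is $1$ by uniform integrability. Thus the law of $(t,U(t))$ converges weakly to $\nu\otimes\mu_{p,d}$. In the same way, Lemma 7, Theorem 1(ii) and (\ref{vol}) show that $v_p(H)$ has a limit $v_{p,d}$ depending only on $p$ and $d$.

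(i) Let $\varphi_i$ be eigenfunctions spanning $H$, orthonormal for the Riemannian volume. H\"{o}rmander's local Weyl law [24] gives
\begin{equation*}
\Lambda^{-d}\sum_{i=1}^n\varphi_i(\exp_t(a/\Lambda))\,\varphi_i(\exp_t(b/\Lambda))\to c_dJ(a-b),
\end{equation*}
uniformly for $t\in T$ and bounded $a,b$. Hence $\lambda/\Lambda\to1$, $k(t,t)\to1$ uniformly, and (\ref{local}) holds. So the discretization is of Fourier type.

(ii) Put $w(t)=(\pi\sqrt{t(1-t)})^{-1}$ and $t=(1-\cos\theta)/2$, so that $w\dd t=\mathrm{d}\theta/\pi$. The isometric copy $w^{-1/p}H$ of $H$ in $L^p((0,\pi),\mathrm{d}\theta/\pi)$ has an orthonormal basis whose elements $e_i$, $0\le i<n$, are multiples of $(\sin\theta)^{1/p}C_i^{(1/p)}(\cos\theta)$. Here $C_i^{(1/p)}$ is the Gegenbauer polynomial. Since $0<1/p<1$, the $e_i$ are uniformly bounded [25, Theorem 7.33.2]. By Darboux's formula [25, Theorem 8.21.8],
\begin{equation*}
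e_i(\theta)=\sqrt2\cos\Big(\big(i+\tfrac1p\big)\theta-\frac\pi{2p}\Big)+O(1/i)
\end{equation*}
locally uniformly in $(0,\pi)$. Summing the products of cosines gives
\begin{equation*}
k(\theta+a/n,\theta+b/n)\to\frac{\sin(a-b)}{a-b},
\end{equation*}
which is (\ref{local}) with $\lambda=n$. So this discretization is of Fourier type. Now apply the weak convergence above to $w^{-1}g(t,w^{1/p}a)$, which is bounded and continuous on $(0,\pi)\times\R$.

(iii) On a flat torus the spaces in (i) are translation invariant, so they are in Lewis position. By (\ref{local}), (\ref{hs}) and $k^4\le k^2$,
\begin{equation*}
\kappa\to c_d\int_{\R^d}J^4\dd a\in(0,1).
\end{equation*}
For $d=1$ this number is $2/3$. Theorem 4 excludes both classical laws and both extreme volumes. $\square$

\textbf{Remark 2}. The approximation of $U$ by a scheme fails for $p=\infty$. On $2n-1$ points of equal mass, let $H$ consist of the vectors
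\begin{equation*}
\Big(b,\ a_1,\dots,a_{n-1},\ \frac{a_1+b}2,\dots,\frac{a_{n-1}+b}2\Big).
\end{equation*}
This space is $2$-regular. In its sup-norm ball, the parameters $b,a_i$ are independent and uniform on $[-1,1]$. So $Y=\int x\dd\nu$ has $DY=1/48$. For every scheme, however, $\int Z_m\dd\nu$ has variance at most $L^2/n$.

\section{Conclusion}

For $1<p<\infty$, the average of an integral functional with bounded continuous integrand depends on the discretization only through the Lewis density and the amplitudes. In Lewis position and for $p\ne2$, the Gaussian law of G\^{a}teaux and L\'{e}vy and the $p$-Gaussian law belong to the two ends, $\kappa=0$ and $\kappa=1$, of the range of discretizations. Spectral discretizations lie strictly between them, and have one law in each dimension. We have not obtained a closed formula for $\mu_{p,d}$ or rates of convergence. Convergence of profiles is shown to be sufficient for the averages to exist, and we do not claim that it is necessary. The case $p=1$ and the positive part of the ball, which is also studied in [3], are not covered, since the proofs use strict convexity and the symmetry $x\mapsto-x$.

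\end{document}
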